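\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{train}}}

\begin{document}

\title{An Elementary Proof of Uniform Asymptotic Linearity\\
for Coverage Estimation with Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{si2025} calibrate lower prediction bounds for a right-censored survival time with a one-step estimator of coverage. Their main theorem states that this estimator is asymptotically linear, with the efficient influence function, uniformly over the candidate bounds. Their proof rests on product integration, covering number bounds, and a maximal inequality under uniform entropy.

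We give a self-contained proof of about two pages that needs none of these tools. As a function of the prediction bound, the influence function consists of two monotone pieces. Its estimation error is therefore a uniformly small path of bounded variation, and a fourth-moment induction shows that centered averages of such paths are negligible. The argument also gives an explicit finite-sample bound on the remainder.
\end{abstract}

\section{Introduction}

A lower prediction bound (LPB) for a time-to-event outcome is a time, computed from covariates, that a new individual is likely to outlive. To calibrate an LPB one must estimate its coverage. Right-censoring makes this harder, because follow-up may end before we learn whether the bound was exceeded.

Conformal methods for this problem were developed by \citet{candes2023} and \citet{gui2024} when every censoring time is recorded, and by \citet{sesia2024} and \citet{farina2025} under general right-censoring. \citet{si2025} follow the semiparametric approach of \citet{qiu2023}. They estimate the coverage of each candidate LPB with a one-step estimator and choose among the candidates with Wald confidence bounds. Their main result, Theorem~2, shows that the estimator is asymptotically linear uniformly over the candidates.\footnote{All references to \citet{si2025} are to the arXiv version of May 2025.}

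The closest earlier result is the uniform expansion of a treatment-specific survival curve estimator in \citet{westling2024}, which \citet{morenz2024} extend to left-truncated data. Si and Qiu adapt the proof of Westling et al. They compute the bias with the Duhamel equation for product integrals \citep{gill1990} and split the error of the influence function into five terms. They then import a uniform entropy bound from Westling et al.\ and apply a maximal inequality from \citet{vdvw1996}. We know of no simpler existing proof. More recently, \citet{mao2026} obtains, for multistate outcomes, asymptotic linearity at a fixed candidate and a uniform bound of order $n^{-1/2}$ on the sampling error. These results do not give a remainder that is uniformly $o_p(n^{-1/2})$.

In this paper we prove the theorem of Si and Qiu from first principles. We write the influence function in terms of the mean of the inverse censoring weight at a random time. This one formula bounds both its total variation and its sensitivity to the nuisance functions. We then show that a one-parameter family of functions with envelope $F$ and total variation $V$ has an empirical process of expected supremum at most a constant times $\{E(FV)\}^{1/2}$. It is thus enough that the envelope is small while the variation stays bounded.

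Sections~\ref{sec:prelim} and~\ref{sec:method} recall the setting and the estimator. Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:disc} discusses the origin and scope of the argument. Appendix~\ref{app:conv} shows that two conventions used tacitly in the original proof cannot be dropped. Appendix~\ref{app:proof} contains the whole proof.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of \citet{si2025} wherever possible.

\subsection{Right-censored data}

Let $(W,T,C)\sim P_0$ consist of a covariate vector, a survival time and a censoring time. As in the original proof, both times are positive. We observe $O=(W,\Delta,Y)$, where $Y=T\wedge C$ and $\Delta=\ind(T\le C)$. Put $S_0(u\mid w):=\Pr(T>u\mid W=w)$. For the censoring function $G_0(u\mid w)$ we allow either $\Pr(C>u\mid W=w)$, as Si and Qiu define it, or $\Pr(C\ge u\mid W=w)$, as Westling et al.\ do. In both cases the left limit is $G_0(u^-\mid w)=\Pr(C\ge u\mid W=w)$.

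A generic pair $(S,G)$ of conditional survival functions is nonincreasing in time and equal to one at time zero, with $S$ right-continuous. The cumulative hazard of $S$ is given by $\Lambda(du\mid w)=-S(du\mid w)/S(u^-\mid w)$. Discrete, continuous and mixed distributions are all allowed.

\subsection{Lower prediction bound}

An LPB is a function $L$ of the covariates, and its coverage is
\[
\Psi(P_0;L):=P_0\{T>L(W)\}=E_0[S_0(L(W)\mid W)].
\]
The data consist of a training set $\Dtr$ and an independent calibration set of i.i.d.\ copies $O_1,\dots,O_n$ of $O$, with empirical distribution $P_n$. We write $Pf:=\int f\,dP$. The operators $P_0$ and $E_0$ average over a new observation with $\Dtr$ held fixed.\footnote{All functions are assumed jointly measurable in their arguments, including the index $\tau$ below. Suprema over $\tau$ are then measurable on the completed probability space.}

\section{Methodology}\label{sec:method}

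This section recalls the construction of Si and Qiu.

\subsection{Identification}

Throughout, all LPBs are at most some $t_0\in(0,\infty)$, and two conditions hold.

\begin{condition}[Conditional independence]\label{cond:ind}
$T\ind(T\le t_0)$ and $C\ind(C\le t_0)$ are independent given $W$.
\end{condition}

\begin{condition}[Positivity]\label{cond:pos}
$\Pr(C\ge t_0\mid W)>0$ almost surely.
\end{condition}

Since $T$ and $C$ are positive, the variables in Condition~\ref{cond:ind} determine the events $\{T\le u\}$, $\{T\ge u\}$ and $\{C\ge u\}$ for $u\le t_0$. Hence, on $(0,t_0]$,
\begin{equation}\label{eq:law}
\begin{aligned}
\Pr(Y\ge u\mid W=w)&=G_0(u^-\mid w)\,S_0(u^-\mid w),\\
\Pr(Y\in du,\ \Delta=1\mid W=w)&=-G_0(u^-\mid w)\,S_0(du\mid w).
\end{aligned}
\end{equation}

\subsection{Nuisance functions and candidate bounds}

Let $S_n$ and $G_n$ be estimators of $S_0$ and $G_0$ computed from $\Dtr$. For a constant $\eta_2$, the candidate LPBs are
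\[
L_{n,\tau}(w):=\min\{S_n^{-1}(1-\tau\mid w),\ G_n^{-1}(\eta_2\mid w)\},\qquad \tau\in[0,1],
\]
where the inverses are generalized inverses. Note that $L_{n,\tau}(w)$ is nondecreasing in $\tau$.

\subsection{One-step estimator}

For $o=(w,\delta,y)$, define
\begin{equation}\label{eq:phi}
\phi(S,G;L)(o):=S(L(w)\mid w)\left[1-\frac{\delta\,\ind\{y\le L(w)\}}{S(y\mid w)G(y\mid w)}
+\int_{(0,L(w)\wedge y]}\frac{\Lambda(du\mid w)}{S(u\mid w)G(u\mid w)}\right].
\end{equation}
The influence function of Si and Qiu is $D(P_0,G_0,S_0;L):=\phi(S_0,G_0;L)-\Psi(P_0;L)$, and their one-step estimator of $\Psi(P_0;L_{n,\tau})$ is
\[
\hat\psi_{n,\tau}:=P_n\,\phi(S_n,G_n;L_{n,\tau}).
\]

\section{Theoretical guarantee}\label{sec:theory}

Let $t\le t_0$ be a horizon such that $L_{n,\tau}\le t$ for all $\tau$. It may be a constant, but we also let it depend on $w$ and $\Dtr$, the smallest choice being $t=L_{n,1}(w)$. Survival functions that appear in denominators are understood to be positive on $[0,t]$. Define the following two functions of $w$:
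\begin{align*}
d_1(S,\tilde S)&:=\sup_{0\le z\le u\le t}\left|\frac{S(u\mid w)}{S(z\mid w)}-\frac{\tilde S(u\mid w)}{\tilde S(z\mid w)}\right|,
&
d_2(G,\tilde G)&:=\sup_{0\le u\le t}\left|\frac1{G(u\mid w)}-\frac1{\tilde G(u\mid w)}\right|.
\end{align*}
The conditions of Si and Qiu, with their numbering, are as follows.

\begin{enumerate}[label=A\arabic*]
\item\label{A1} For some fixed pair $(S_\infty,G_\infty)$ and some $\zeta>0$ with $S_\infty(t_0\mid W)\ge\zeta$ almost surely,
\[
E_0[d_2(G_n,G_\infty)^2]=o_p(1),\qquad
E_0\sup_{u\le t}\left|\frac{S_n(t\mid W)}{S_n(u\mid W)}-\frac{S_\infty(t\mid W)}{S_\infty(u\mid W)}\right|^2=o_p(1).
\]
\item\label{A2} For some $\eta>1$, the event $\mathcal E_n$ that $G_n(t\mid w)\ge1/\eta$ for $P_0$-almost all $w$ satisfies $\Pr(\mathcal E_n)\to1$.
\item\label{A3} $E_0[d_1(S_n,S_\infty)^2]=o_p(1)$.
\item\label{A4} $\sup_{\tau\in[0,1]}r_{n,\tau}=o_p(n^{-1/2})$, where
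\[
r_{n,\tau}:=E_0\left|S_n(L_{n,\tau}(W)\mid W)\int_{(0,L_{n,\tau}(W)]}
\left\{\frac{G_0(u^-\mid W)}{G_n(u\mid W)}-1\right\}\left(\frac{S_0}{S_n}\right)(du\mid W)\right|.
\]
\item\label{A5} $S_\infty=S_0$ and $G_\infty=G_0$.
\end{enumerate}

We have made explicit two conventions that the original proof uses. First, the printed conditions refer to $t<t_0$ without relating $t$ to the LPBs, but the proof of Lemma~8 of Si and Qiu applies them over the whole range of the LPBs. Our horizon covers that range. Second, the printed form of \ref{A4} has $G_0(u\mid W)$, which the proof of their Lemma~5 treats as $\Pr(C\ge u\mid W)$. We write $G_0(u^-\mid W)$ for this probability, which changes nothing when $G_0$ is continuous or is taken left-continuous. Appendix~\ref{app:conv} shows that the theorem is false if either convention is dropped.

\begin{theorem}[Uniform asymptotic linearity of the one-step estimator]\label{thm:main}
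Under \ref{A1}--\ref{A5},
\begin{equation}\label{eq:main}
R_n:=\sup_{\tau\in[0,1]}\left|\hat\psi_{n,\tau}-\Psi(P_0;L_{n,\tau})-\frac1n\sum_{i=1}^nD(P_0,G_0,S_0;L_{n,\tau})(O_i)\right|=o_p(n^{-1/2}).
\end{equation}
More precisely, let $e_n:=\eta\,d_1(S_n,S_0)+d_2(G_n,G_0)$. For every $n$, on the event $\mathcal E_n$,
\begin{equation}\label{eq:finite}
E[R_n\mid\Dtr]\le\sup_{\tau\in[0,1]}r_{n,\tau}+72\sqrt{\frac{E_0[e_n(\eta+e_n)]}{n}}.
\end{equation}
\end{theorem}

Eq.~\eqref{eq:main} is Theorem~2 of Si and Qiu, and Eq.~\eqref{eq:finite} is a quantitative form of it. Both are proved in Appendix~\ref{app:proof}. Si and Qiu pass from Eq.~\eqref{eq:main} to training-set conditional validity of the selected LPB through Theorem~6 of \citet{qiu2023}. That step is separate from the theorem, and we do not revisit it.

\section{Discussion}\label{sec:disc}

The proof consists of three lemmas. Lemma~\ref{lem:bias} is the bias formula of \citet{westling2024} and \citet{si2025}, obtained here from the ordinary product rule. Lemma~\ref{lem:path} replaces both the five-term decomposition and the covering number calculation. That the paths have bounded variation can also be seen from the form of the influence function used by \citet{rubin2007}. Lemma~\ref{lem:max} replaces the entropy-based maximal inequality.

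The ingredients of Lemma~\ref{lem:max} are classical. Symmetrization is standard, and bounding a squared increment by an envelope times a variation is familiar from the treatment of monotone processes \citep[Sections~2.3 and~2.11]{vdvw1996}. The bisection induction is that of \citet{moricz1976}; see also \citet{moricz1982}. Our contribution is to show that these devices, together with the representation in Lemma~\ref{lem:path}, suffice for the theorem.

The argument never uses the quantile form of the candidates. Theorem~\ref{thm:main} therefore holds for any family of LPBs that is built from the training data, bounded by $t$, and nondecreasing in $\tau$. The value of $\zeta$ and the second limit in \ref{A1} are not used either. We have not tried to optimize the constant in Eq.~\eqref{eq:finite}.

\appendix

\section{Why the two conventions are needed}\label{app:conv}

In both examples there are no covariates, $T$ is uniform on $\{1,3\}$, $C\ge1$, and all survival functions are right-continuous and equal to one on $[0,1)$. Take $G_n=S_0$, $\eta=2$ and $\eta_2=3/4$, so that $L_{n,\tau}\le L_{n,1}=1$. Eq.~\eqref{eq:phi} reduces to
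\[
\phi(S,G;L_{n,1})=S(1)+\frac{\ind(T=3)-S(1)}{G(1)}.
\]
We have $R_n\ge|P_nf|$, where $f:=\phi(S_n,G_n;L_{n,1})-\phi(S_0,G_0;L_{n,1})$.

\paragraph{The horizon must cover the LPBs.}
Let $t_0=1$, $C=3$ and $S_n=S_0$. Then $r_{n,\tau}=0$, and the other conditions hold for every $t<t_0$. But $f=\ind(T=3)-1/2$, so $\sqrt n\,P_nf$ has a nondegenerate normal limit and Eq.~\eqref{eq:main} fails.

\paragraph{The left limit in \ref{A4} is needed.}
Let $t=t_0=2$ and let $C$ be an independent copy of $T$, so that $G_n=G_0$. Let $S_n=1/2+n^{-1/4}/4$ on $[1,3)$ and $S_n=S_0$ elsewhere. Then \ref{A1}--\ref{A3} and \ref{A5} hold, and $r_{n,\tau}$ would vanish if $G_0(u^-)$ were replaced by $G_0(u)$. But $f=-n^{-1/4}/4$, so Eq.~\eqref{eq:main} fails.

\section{Proof of theoretical results}\label{app:proof}

\subsection{The influence function as a path}

Fix $w$ and drop it from the notation. Let $(S,G)$ be positive on $[0,t]$, put $g:=1/G$, and write $\varphi(\ell)$ for the value of Eq.~\eqref{eq:phi} when $L(w)=\ell\in[0,t]$. We use the product rule $(HK)(du)=H(u^-)K(du)+K(u)H(du)$ for right-continuous functions of bounded variation. With $H=S$ and $K=1/S$ it gives $\Lambda(du)/S(u)=(1/S)(du)$, so
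\begin{equation}\label{eq:path}
\varphi(\ell)=S(\ell)\left[1+\int_{(0,\ell\wedge y]}g(u)\,(1/S)(du)-\delta\,\ind(y\le\ell)\,\frac{g(y)}{S(y)}\right].
\end{equation}

\begin{lemma}[Bias]\label{lem:bias}
For $\ell\in[0,t]$,
\[
E_0[\varphi(\ell)\mid W=w]-S_0(\ell)=S(\ell)\int_{(0,\ell]}\left\{\frac{G_0(u^-)}{G(u)}-1\right\}\left(\frac{S_0}{S}\right)(du).
\]
\end{lemma}

\begin{proof}
By Eqs.~\eqref{eq:law} and~\eqref{eq:path} and Fubini's theorem,
\[
E_0[\varphi(\ell)\mid W=w]=S(\ell)\left[1+\int_{(0,\ell]}g(u)\,G_0(u^-)\left\{S_0(u^-)\,(1/S)(du)+\frac{S_0(du)}{S(u)}\right\}\right].
\]
The measure in braces is $(S_0/S)(du)$ by the product rule. It remains to subtract the identity $S_0(\ell)=S(\ell)[1+\int_{(0,\ell]}(S_0/S)(du)]$.
\end{proof}

\begin{lemma}[Variation and stability]\label{lem:path}
Fix $y>0$ and $\delta\in\{0,1\}$. Then $\varphi(0)=1$, and the total variation of $\varphi$ on $[0,t]$ is at most $2g(t)$. If $\tilde\varphi$ is the path of a second pair $(\tilde S,\tilde G)$, then, with $d_1=d_1(S,\tilde S)$ and $d_2=d_2(G,\tilde G)$,
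\[
\sup_{\ell\in[0,t]}|\varphi(\ell)-\tilde\varphi(\ell)|\le2\{g(t)\,d_1+d_2\}.
\]
\end{lemma}

\begin{proof}
For $s\in[0,t]$, let $U_s$ be a random time in $[0,s]$ with $\Pr(U_s\le u)=\min\{1,S(s)/S(u)\}$ for $u\in[0,t]$. It has mass $S(s)$ at zero, where $g=1$, so
\[
A(s):=E\,g(U_s)=S(s)\left[1+\int_{(0,s]}g(u)\,(1/S)(du)\right].
\]
Thus $A(0)=1$, $1\le A\le g(t)$, and Eq.~\eqref{eq:path} becomes
\begin{equation}\label{eq:two}
\varphi(\ell)=
\begin{cases}
A(\ell),&\ell<y,\\[3pt]
\dfrac{S(\ell)}{S(y)}\,\{A(y)-\delta g(y)\},&\ell\ge y.
\end{cases}
\end{equation}

The distribution function of $U_s$ is nonincreasing in $s$, and it changes by at most $d_1$ when $\tilde S$ replaces $S$. Since $g$ is nondecreasing, each set $\{u\le t:g(u)>x\}$ is empty or an interval with right endpoint $t$. Hence $\Pr\{g(U_s)>x\}$ is nondecreasing in $s$ and also changes by at most $d_1$. Now
\[
A(s)=\int_0^{g(t)}\Pr\{g(U_s)>x\}\,dx,
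\]
so $A$ is nondecreasing. Replacing first $S$ by $\tilde S$ and then $g$ by $\tilde g:=1/\tilde G$ gives $|A-\tilde A|\le g(t)d_1+d_2$.

If $y>t$, then $\varphi=A$ and $\tilde\varphi=\tilde A$, and we are done. Suppose $y\le t$. By Eq.~\eqref{eq:two}, the path rises with $A$, drops by $\delta g(y)$ at $y$, and then moves monotonically toward zero. Its total variation is at most
\[
A(y)+\delta g(y)+|A(y)-\delta g(y)|=2\max\{A(y),\delta g(y)\}\le2g(t).
\]
For $\ell<y$, we have already bounded $|\varphi(\ell)-\tilde\varphi(\ell)|=|A(\ell)-\tilde A(\ell)|$. For $\ell\ge y$, we use $|A(y)-\delta g(y)|\le g(t)$ and $\tilde S(\ell)/\tilde S(y)\le1$ to get
\[
|\varphi(\ell)-\tilde\varphi(\ell)|\le g(t)d_1+|A(y)-\tilde A(y)|+|g(y)-\tilde g(y)|\le2\{g(t)d_1+d_2\}.\qedhere
\]
\end{proof}

\subsection{Uniform asymptotic linearity}

\begin{lemma}[Small paths of bounded variation]\label{lem:max}
Let $f_\tau$, $\tau\in[0,1]$, and $F,V$ be functions of $o$ with $P_0(FV)<\infty$. Suppose that $|f_\tau|\le F$ for all $\tau$, and that $|f_{\tau_1}|+\sum_{j=2}^k|f_{\tau_j}-f_{\tau_{j-1}}|\le V$ whenever $\tau_1<\dots<\tau_k$. Then
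\[
E\sup_{\tau\in[0,1]}\sqrt n\,|(P_n-P_0)f_\tau|\le18\sqrt{2P_0(FV)}.
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the sample, and put $Z(f):=n^{-1/2}\sum_i\xi_if(O_i)$. By Jensen's inequality, replacing $P_0$ with the empirical distribution of an independent sample $O_1',\dots,O_n'$ can only increase the left-hand side. Swapping $O_i$ and $O_i'$ whenever $\xi_i=-1$ preserves the joint law of the two samples, so the left-hand side is at most $2E\sup_\tau|Z(f_\tau)|$. By Jensen's inequality again, it suffices to show, with the sample fixed, that
\begin{equation}\label{eq:rad}
E_\xi\sup_\tau|Z(f_\tau)|\le9\sqrt{2P_n(FV)}.
\end{equation}
As there are only finitely many sign vectors, it is enough to prove Eq.~\eqref{eq:rad} with $\tau$ restricted to an arbitrary finite set $\tau_1<\dots<\tau_k$.

Put $h_0:=0$, $h_j:=f_{\tau_j}$, $Z_j:=Z(h_j)$, and
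\[
c_j:=2\sum_{l=1}^jP_n\bigl(F\,|h_l-h_{l-1}|\bigr),\qquad\text{so that}\qquad 0=c_0\le\dots\le c_k\le2P_n(FV).
\]
For $a\le b$ we have $P_n(h_b-h_a)^2\le2P_n(F|h_b-h_a|)\le c_b-c_a$. Expanding the fourth power shows that $E_\xi(\sum_i\xi_ix_i)^4\le3(\sum_ix_i^2)^2$ for real $x_i$. With $\|\cdot\|_4$ the $L_4$ norm over the signs, it follows that
\begin{equation}\label{eq:incr}
\|Z_b-Z_a\|_4\le3^{1/4}\sqrt{c_b-c_a}.
\end{equation}

Let $M_{a,b}:=\max_{a\le j\le b}|Z_j-Z_a|$. We show by induction on $b-a$ that $\|M_{a,b}\|_4\le9\sqrt{c_b-c_a}$. If $c_a=c_b$, and in particular if $a=b$, then $M_{a,b}=0$ by Eq.~\eqref{eq:incr}. Otherwise let $m\in(a,b]$ be the first index with $c_m>(c_a+c_b)/2$. Both $c_{m-1}-c_a$ and $c_b-c_m$ are at most $(c_b-c_a)/2$, and
\[
M_{a,b}\le|Z_m-Z_a|+\bigl(M_{a,m-1}^4+M_{m,b}^4\bigr)^{1/4}.
\]
Eq.~\eqref{eq:incr} and the induction hypothesis give
\[
\|M_{a,b}\|_4\le\bigl(3^{1/4}+9\cdot2^{-1/4}\bigr)\sqrt{c_b-c_a}\le9\sqrt{c_b-c_a}.
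\]
The case $a=0$, $b=k$ yields Eq.~\eqref{eq:rad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\Dtr$ and suppose that $\mathcal E_n$ occurs. We may assume $E_0[e_n^2]<\infty$, since otherwise Eq.~\eqref{eq:finite} is trivial. Put $f_\tau:=\phi(S_n,G_n;L_{n,\tau})-\phi(S_0,G_0;L_{n,\tau})$. By the definitions of $\hat\psi_{n,\tau}$ and $D$,
\[
R_n=\sup_\tau|P_nf_\tau|\le\sup_\tau|P_0f_\tau|+\sup_\tau|(P_n-P_0)f_\tau|.
\]
The bias in Lemma~\ref{lem:bias} vanishes for $(S_0,G_0)$, so applying that lemma to $(S_n,G_n)$ gives $|P_0f_\tau|\le r_{n,\tau}$.

Next apply Lemma~\ref{lem:path} to these two pairs, noting that $1/G_n(t\mid w)\le\eta$ and $1/G_0(t\mid w)\le\eta+e_n$. The difference of the two paths vanishes at zero, is at most $2e_n$ in absolute value, and has total variation at most $4(\eta+e_n)$. The function $f_\tau$ is this difference evaluated at $L_{n,\tau}(w)$, which is nondecreasing in $\tau$. Lemma~\ref{lem:max} therefore applies with $F=2e_n$ and $V=4(\eta+e_n)$, and Eq.~\eqref{eq:finite} follows.

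Finally, \ref{A1}, \ref{A3} and \ref{A5} give $E_0[e_n^2]=o_p(1)$, and hence $E_0[e_n]=o_p(1)$. With \ref{A4}, the right-hand side of Eq.~\eqref{eq:finite} is $o_p(n^{-1/2})$. By \ref{A2} and Markov's inequality, $\Pr(\sqrt n\,R_n>\epsilon\mid\Dtr)=o_p(1)$ for every $\epsilon>0$. This conditional probability is at most one, so its expectation tends to zero, which is Eq.~\eqref{eq:main}.
\end{proof}

\end{document}
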